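# Noncompliance in randomized control trials without rank similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study identifies the effects of a randomized assignment on takers and nontakers of a treatment with neither an exclusion restriction nor rank similarity. The key result is that two conditionally independent measurements of a continuous latent rank determine their joint distribution with that rank, although both errors are nonseparable and of unknown form. The main requirement is that the largest attainable value of each measurement rises with the rank. Earlier results for such models use three measurements, which the experiment never delivers together. For smooth models, I determine exactly which patterns of fixed and rising support end points yield identification. Finally, I construct an estimator of the effects that is root-$n$ consistent and asymptotically normal, uniformly over a nonparametric class.

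## 1 Introduction

Randomization identifies the average effect of offering a treatment. To divide this effect between those who accept the offer and those who decline it, one needs the control outcomes of each group. If the offer itself affects outcomes, instrumental variable methods do not recover them.

Sawada (2019) recovers them from a proxy variable in the baseline survey. His assumption is rank similarity: within each take-up group, the ranks of the proxy and of the control outcome have the same distribution. He justifies it by a common latent rank that is disturbed by identically distributed *slippages* (Heckman et al., 1997). Identical slippages are hard to defend when the proxy is a different variable from the outcome, which is the case he emphasizes. A noisier proxy understates selection, and the difference is then attributed to the program.

I ask whether the experiment itself can reveal how noisy each variable is. The obstacle is that the proxy $Y_b$, the control outcome $Y(0)$, and take-up are never observed together. Nevertheless, the answer is affirmative without any functional form. In the leading case,
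$$Y_b=q_1(U,V_1),\qquad Y(0)=q_2(U,V_2),\tag{1}$$
where $U,V_1,V_2$ are independent and uniform. If $q_1$ and $q_2$ are twice continuously differentiable on the closed unit square and have positive partial derivatives, then *the distribution of $(Y_b,Y(0))$ determines both functions*.

This study makes three contributions. The first is an identification theorem for two nonseparable measurements. Existing results for two measurements of a continuous latent variable rely on additive errors (Kotlarski, 1967; Schennach and Hu, 2013; Luo, 2026). Without further restrictions, two measurements do not identify even a two-component mixture (Hall and Zhou, 2003). Nonseparable models have therefore been identified from three jointly observed variables (Hu and Schennach, 2008; Cunha et al., 2010).

The closest studies are D'Haultfœuille and Février (2015), from whom I take the idea of moving supports and who use at least three measurements, and Hu and Sasaki (2017), who treat two nonseparable measurements of a discrete variable under support restrictions. Jochmans et al. (2017) use tail restrictions for two latent types. To my knowledge, the continuous case with two measurements is new. I also prove a converse. Of the sixteen patterns of fixed and rising end points, nine identify the effects, two of them with the help of a completeness condition. The other seven fail even under completeness.

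Second, I identify the principal strata effects (Frangakis and Rubin, 2002) from one proxy with unknown error. Changes-in-changes methods require the proxy and the outcome to have the same conditional distribution after a monotone transformation (Athey and Imbens, 2006; Huber et al., 2022; Sun and Tchetgen Tchetgen, 2025). Principal ignorability treats the baseline variables as sufficient controls (Ding and Lu, 2017), and its relaxations give bounds (Chen et al., 2026). Other proxy methods require additional measurements (Miao et al., 2018; Ishimaru, 2026). I need none of these conditions. Under a further conditional independence restriction, I also separate the effect of the treatment from that of the assignment without assuming homogeneous direct effects.

Third, I show that the effects are regular parameters, although the latent distributions solve an ill-posed problem with unknown supports. I construct a bounded influence function and obtain uniformly valid confidence intervals of length $O_p(n^{-1/2})$.

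My assumptions and Sawada's are not nested. I drop the equality of the slippage distributions, but I add their conditional independence and a support condition.

Section 2 defines the parameters, Section 3 presents the identification results, and Section 4 develops the estimator. Section 5 treats two-sided noncompliance, and Section 6 concludes.

## 2 Parameters of interest

Let $T\in\{0,1\}$ be the assignment and $D(1)\in\{0,1\}$ the take-up under assignment. Until Section 5, noncompliance is one-sided, so that $D=TD(1)$. The outcome is $Y(0)$ without the assignment and $Y(1)=Y(1,D(1))$ with it. We observe $(T,D,Y_b,Y)$, where $Y=Y(T)$. Outcomes are integrable. The identification results can be read conditionally on baseline covariates, which I suppress.

Following Sawada (2019), define
$$\tau_d=E[Y(1)-Y(0)\mid T=1,D=d],\qquad d\in\{0,1\}.$$
The parameter $\tau_1$ is the intention-to-treat effect on the treated under the assignment (ITTTA), and $\tau_0$ is that on the nontreated (ITTNA). The exclusion restriction would set $\tau_0=0$. The effect of the treatment itself is
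$$\mathrm{ATT}=E[Y(1,1)-Y(1,0)\mid T=1,D=1].$$

**Example 2.1.** In a microcredit experiment, let $U$ be the productivity rank of a business, and let it borrow with probability $U$. Suppose that $Y_b=U+aV_1$ and $Y(0)=U+V_2$, and that the program has no effect. The mean outcome of borrowers exceeds the population mean by $1/6$. As $a\to\infty$, the baseline rank converges to $V_1$, which is independent of borrowing. Hence, the ITTTA obtained under rank similarity converges to $1/6$, whereas the true value is zero. The results below identify the true value for every $a>0$.

## 3 Identification

### 3.1 Identification assumption

**Assumption 3.1.** $T$ is independent of the latent rank, $Y_b$, and all potential treatments and outcomes, taken jointly. Both $p=P(T=1)$ and $P(D(1)=1)$ lie in $(0,1)$.

**Assumption 3.2.** There is a latent rank $U\sim U[0,1]$ such that $Y_b$, $Y(0)$, and $D(1)$ are mutually independent given $U$.

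The take-up probabilities $\pi_d(u)=P(D(1)=d\mid U=u)$ are unrestricted, as are the treated outcomes.

For a measurement $X$, let $P_u$ be its distribution given $U=u$, and write $Kh(u)=\int h\,dP_u$. For measures, $\|\cdot\|$ is the total variation norm.

**Definition 3.1.** $X$ has a *rising ceiling* if there are a continuous, strictly increasing function $r:[0,1]\to\mathbb R$, a measurable function $c$ with $0<\inf c\le\sup c<\infty$, and a signed kernel $N_u$ with $\sup_u\|N_u\|<\infty$ such that:

1. $P_u$ and $N_u$ are concentrated on $(-\infty,r(u)]$;
2. $\sup_u|N_u|\big((r(u)-\delta,r(u)]\big)\to0$ as $\delta\downarrow0$;
3. for every bounded Borel $h$ and every $u$,
$$Kh(u)-Kh(0)=\int_0^u\Big\{c(s)h(r(s))+\int h\,dN_s\Big\}ds.\tag{2}$$

$X$ has a *rising floor* if $-X$ has a rising ceiling given $1-U$. $X$ is *complete* if $E[\kappa(U)\mid X]=0$ implies $\kappa(U)=0$ almost surely, for bounded $\kappa$.

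Equation (2) says that a small increase in the rank adds probability at the new ceiling and changes the rest of the distribution at a bounded rate. A production frontier is the natural illustration: productivity limits what a business can sell, and sales fall short of this limit in an unknown way. None of $r$, $c$, and $N$ is known to the researcher.

**Example 3.1.** Let $X=q(U,V)$ as in (1), with $q\in C^2([0,1]^2)$, $\partial_vq>0$, and $\partial_uq(\cdot,1)>0$. Put $\rho=\partial_uq/\partial_vq$. For smooth $h$, integration by parts gives
$$(Kh)'(u)=\rho(u,1)h(q(u,1))-\rho(u,0)h(q(u,0))-\int_0^1\partial_v\rho(u,v)\,h(q(u,v))\,dv.$$
The integrated identity extends to bounded Borel $h$, because both sides are integrals of $h$ against finite signed measures. Thus, $X$ has the rising ceiling $r(u)=q(u,1)$. Censoring $X$ from below at a point less than $r(0)$ preserves the property, so a mass at zero sales is allowed. The density in this example is positive at the ceiling. Appendix C treats densities that vanish there.

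Write $X_1=Y_b$ and $X_2=Y(0)$, and index the objects above accordingly.

**Assumption 3.3.** One of the following holds, and the researcher specifies which configuration applies.

(a) $X_1$ and $X_2$ both have rising ceilings, or both have rising floors.

(b) One of them has a rising ceiling and a rising floor, and the other is complete.

Case (a) involves no completeness assumption. Case (b) leaves the support of one measurement unrestricted.

### 3.2 Identification result

A rising ceiling allows us to invert $K$ from the bottom upward.

**Lemma 3.1.** *If $X$ has a rising ceiling, there is a signed kernel $R(x,ds)$, concentrated on $\{s\in(0,1]:r(s)\le x\}$ and satisfying $\sup_x\|R(x,\cdot)\|<\infty$, such that*
$$KRw(u)=\int_0^uw(s)\,ds$$
*for all bounded Borel $w$, where $Rw(x)=\int w(s)R(x,ds)$. In particular, $S\varphi=\varphi(0)+R\varphi'$ satisfies $KS\varphi=\varphi$ for $\varphi\in C^1[0,1]$. Moreover, $X$ is complete, and $r(u)$ is the upper end point of $P_u$ for $u>0$.*

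The next theorem is the main result. It does not refer to the experiment.

**Theorem 3.2.** *Let $U$ have any distribution with support $[0,1]$, let $X_1$ and $X_2$ be independent given $U$, and let Assumption 3.3 hold. Let $(\tilde U,\tilde X_1,\tilde X_2)$ be another such triple in the same configuration. If $(\tilde X_1,\tilde X_2)\sim(X_1,X_2)$, then*
$$(\tilde U,\tilde X_1,\tilde X_2)\sim(\gamma(U),X_1,X_2)$$
*for an increasing homeomorphism $\gamma$ of $[0,1]$. If $U$ and $\tilde U$ are uniform, then $\gamma$ is the identity.*

*Proof.* See Appendix B, which contains all proofs for Sections 3 and 5. ∎

For two ceilings, the identifying formula is as follows. The data determine the spaces
$$\mathcal H_y=\{h\text{ bounded Borel}:E[h(X_1)\mid X_2]=0\text{ a.s. on }\{X_2>y\}\}.\tag{3}$$
Consider all probability distributions under which every $h\in\mathcal H_y$ has mean zero. For $y=r_2(u)$ and $u<1$, *exactly one of them has the lowest upper end point, and it is the distribution of $X_1$ given $U=u$*.

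Intuitively, the event $X_2>y$ rules out ranks below $u$, and lowering the end point of $X_1$ rules out ranks above $u$. With finitely many types, this argument is the uniqueness of a triangular matrix factorization. Gohberg and Krein (1970) develop such factorizations for operators along a known chain of subspaces; here, the matching of the two chains is unknown. Case (b) resembles the characterization of B-splines by minimal support (Curry and Schoenberg, 1966).

**Theorem 3.3.** *Under Assumptions 3.1–3.3, the distribution of $(U,Y_b,Y(0),D(1))$ is identified. Hence, so are $\tau_0$, $\tau_1$, and*
$$F_{Y(0)|T,D}(y\mid1,d)=\frac{\int_0^1F_{Y(0)|U}(y\mid u)\pi_d(u)\,du}{\int_0^1\pi_d(u)\,du}.$$

In particular, rank similarity becomes a testable restriction in this model.

The support condition has a converse. Call a structure *smooth* if (1) holds with $q_j\in C^\infty([0,1]^2)$ and $\partial_vq_j>0$, if $\pi_1$ is smooth with values in $(0,1)$, and if each of the four end points $q_j(\cdot,0)$, $q_j(\cdot,1)$ is either constant or has a positive derivative. Let $m(u)=E[Y(0)\mid U=u]$.

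**Proposition 3.4.** *Consider a smooth structure satisfying Assumptions 3.1 and 3.2, with $\pi_1$ and $m$ nonconstant. Suppose that the floor of one measurement and the ceiling of the other are constant. Then there are observationally equivalent smooth structures, with the same end points, whose values of $\tau_1$ fill a nondegenerate interval. The same holds for $\tau_0$. A complete measurement remains complete in these structures.*

A pattern escapes Proposition 3.4 exactly when it has a rising end point in each of the pairs {floor of $X_1$, ceiling of $X_2$} and {ceiling of $X_1$, floor of $X_2$}. The four ways to choose one from each pair are the four configurations of Assumption 3.3. Thus, for smooth structures with complete measurements and nonconstant $\pi_1$ and $m$, Assumption 3.3 is necessary and sufficient for identification.

### 3.3 ATT identification without homogeneity restriction

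Sawada (2019) obtains the ATT by equating the direct effects of the assignment on takers and nontakers. With the latent rank identified, these effects may differ.

**Corollary 3.5.** *In addition to Assumptions 3.1–3.3, suppose that $Y_b$, $D(1)$, and $Y(1,0)$ are mutually independent given $U$, and that $\pi_0>0$ almost everywhere. Then the ATT and the direct effect $E[Y(1,0)-Y(0)\mid T=1,D=1]$ are identified.*

**Remark 1.** No support or continuity condition is placed on $Y(1,0)$. The same argument covers any further control outcome, including a binary one, that satisfies Assumption 3.2 with the same $U$. One outcome satisfying Assumption 3.3 therefore calibrates the proxy for all the others.

## 4 Estimation

I consider a random sample of size $n$, a known assignment probability $p$, and two ceilings.

**Assumption 4.1.** Assumptions 3.1 and 3.2 and model (1) hold. For a known $L$, we have $E[Y(1)^4]\le L$, and $\vartheta=(q_1,q_2,\pi_1)$ lies in the set $\Theta$ defined by the following conditions:

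1. $q_1$, $q_2$, $\pi_1$, and their weak derivatives up to order ten are bounded by $L$;
2. $\partial_vq_j\ge1/L$ and $\partial_uq_j(\cdot,1)\ge1/L$;
3. $0\le\pi_1\le1$, and $\int\pi_d\ge1/L$ for both $d$.

The order ten is chosen for convenience. Let $\Delta(\vartheta,\tilde\vartheta)$ be the total variation distance between the implied distributions of $(T,D,Y_b,(1-T)Y)$. Constants $C$ depend only on $L$ and $p$.

Let $M(s,t)$ be $C^1$ on the unit square and $C^2$ on each closed side of the diagonal. Define
$$\begin{aligned}(S_1\otimes S_2)M(x,y)={}&M(0,0)+R_1[\partial_sM(\cdot,0)](x)+R_2[\partial_tM(0,\cdot)](y)\\&+\iint\partial_s\partial_tM(s,t)\,R_1(x,ds)R_2(y,dt),\end{aligned}$$
where the mixed derivative on the diagonal is the average of its one-sided limits. For $\vartheta\in\Theta$, put $W_d(s,t)=\pi_d(\max\{s,t\})\{m(t)-m(s)\}$ and
$$h_\vartheta=S_1m,\qquad \psi_{d,\vartheta}(x,y)=S_1\pi_d(x)\{y-S_2m(y)\}+(S_1\otimes S_2)W_d(x,y).\tag{4}$$

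The variable $h_\vartheta(Y_b)$ imputes the control outcome in the treatment group. The function $\psi_{d,\vartheta}$ uses the control group to correct errors in $\vartheta$, including errors in the ceilings.

**Theorem 4.1.** *The functions in (4) are bounded by $C$ for $|x|,|y|\le L$. For all $\vartheta,\tilde\vartheta\in\Theta$,*
$$\Big|E_{\tilde\vartheta}\big[1\{D(1)=d\}\{Y(0)-h_\vartheta(Y_b)\}\big]-E_{\tilde\vartheta}\big[\psi_{d,\vartheta}(Y_b,Y(0))\big]\Big|\le C\Delta(\vartheta,\tilde\vartheta)^{6/5}.$$

*Proof.* See Appendix A. ∎

Subtracting the case $\tilde\vartheta=\vartheta$ shows that $E[Y(0)\mid D(1)=d]$ is Lipschitz in $\Delta$ on $\Theta$. Thus, although identification uses end points, changing the observed distribution on an event of small probability has a proportionally small effect on the parameter.

The estimator is a one-step correction with sample splitting, as in Schick (1986). From the first $k=\lfloor n^{19/20}\rfloor$ observations, select $\hat\vartheta$ from a minimal $k^{-9/20}$-net of $(\Theta,\Delta)$ by the minimum distance method of Yatracos (1985). For $i>k$, put
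$$\zeta_i=\frac{T_i1\{D_i=d\}}{p},\qquad \xi_i=\zeta_i\{Y_i-h_{\hat\vartheta}(Y_{b,i})\}-\frac{1-T_i}{1-p}\psi_{d,\hat\vartheta}(Y_{b,i},Y_i),$$
and define
$$\hat\tau_d=\frac{\sum_{i>k}\xi_i}{\sum_{i>k}\zeta_i},\qquad \hat\sigma_d=\frac{\{\sum_{i>k}(\xi_i-\hat\tau_d\zeta_i)^2\}^{1/2}}{\sum_{i>k}\zeta_i}.$$

**Theorem 4.2.** *Uniformly over the structures satisfying Assumption 4.1,*
$$\hat\sigma_d=O_p(n^{-1/2})\qquad\text{and}\qquad(\hat\tau_d-\tau_d)/\hat\sigma_d\rightsquigarrow N(0,1).$$

*Proof.* See Appendix A. ∎

**Remark 2.** The search over a net is a theoretical device. Any first-step estimator in $\Theta$ with $\Delta(\hat\vartheta,\vartheta)=o_p(n^{-5/12})$ may replace it. The constants can be large when the ceilings rise slowly, and I make no claim about finite sample performance.

## 5 Two-sided noncompliance

Suppose now that $D=D(T)$ and $Y=Y(T,D)$, with $D(0)\le D(1)$. In this design, the control outcome mixes treated and untreated units, which makes rank similarity more difficult to justify. Theorem 3.2 avoids this difficulty. It allows an arbitrary distribution of $U$ with full support, so it applies within a selected subgroup.

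**Theorem 5.1.** *Let Assumption 3.1 hold with $U$ uniform. Suppose that, given $U$, the proxy is independent of all potential treatments and outcomes, and each $Y(a,d)$ is independent of $(D(0),D(1))$. Suppose also that $0<P(D(a)=1\mid U)<1$ almost surely for both $a$, and that $Y_b$ and $Y(0,0)$ have rising ceilings. Then the distribution of every $Y(a,d)$ is identified in every principal stratum of positive probability.*

*Proof.* See Appendix B. ∎

In particular, the theorem identifies the complier effects $E[Y(a,1)-Y(a,0)\mid D(1)>D(0)]$ for both values of $a$. The assignment and the treatment may therefore interact.

## 6 Conclusions

This study shows that a control group can reveal the error structure that rank similarity assumes. Under a support condition, one baseline variable and one outcome identify a nonseparable latent rank model. The effects on takers and nontakers follow, and under smoothness they can be estimated at the parametric rate.

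The analysis relies on a scalar latent rank and on conditionally independent slippages. It also excludes models in which both errors are unbounded in both directions. Multidimensional ranks, a practical first-step estimator, and the efficiency bound remain open.

# Supplementary Appendix

## A Asymptotics for the proposed estimator

Fix $\vartheta,\tilde\vartheta\in\Theta$. Operators without a tilde belong to $\vartheta$, and $x,y$ range over $[-L,L]$. By Example 3.1 and the proof of Lemma 3.1, $\|R_j(x,\cdot)\|\le C$. Put
$$\delta_j=\tilde q_j-q_j,\qquad\epsilon=\max_j\|\delta_j\|_{C^1},\qquad e^2=\|\delta_1\|_{L^2}^2+\|\delta_2\|_{L^2}^2.$$
The density of $P_{j,u}$ at $q_j(u,v)$ is $1/\partial_vq_j(u,v)$. The densities of $P_{j,u}$ and $\tilde P_{j,u}$ thus differ by at most $C\epsilon$ on their common support, and their end points differ by at most $\epsilon$. Hence,
$$\|\tilde P_{j,u}-P_{j,u}\|\le C\epsilon.\tag{A.1}$$

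The first lemma constructs an observable function with prescribed conditional means.

**Lemma A.1.** *Let $\alpha(x,u)$ and $\beta(y,u)$ be Borel functions that are $C^1$ in $u$. Suppose that*
$$M_1(s,t)=\int\alpha(x,t)P_{1,s}(dx),\qquad M_2(s,t)=\int\beta(y,s)P_{2,t}(dy)$$
*are $C^2$ and agree on the diagonal together with their first derivatives. Let $\Lambda$ bound $|\alpha|$, $|\partial_u\alpha|$, $|\beta|$, $|\partial_u\beta|$, and $\|M_j\|_{C^2}$. Put $M=M_2$ on $\{s\le t\}$, $M=M_1$ on $\{s>t\}$, and*
$$\psi(x,y)=S_2[\alpha(x,\cdot)](y)+S_1[\beta(y,\cdot)](x)-(S_1\otimes S_2)M(x,y).$$
*Then $|\psi|\le C\Lambda$, and*
$$\Big|E_{\tilde\vartheta}\psi(X_1,X_2)-\int_0^1\Big\{\int\alpha(\cdot,u)\,d\tilde P_{1,u}+\int\beta(\cdot,u)\,d\tilde P_{2,u}-M(u,u)\Big\}du\Big|\le C\Lambda\epsilon^2.$$

*Proof.* The bound on $\psi$ follows from those on $R_1$ and $R_2$. Because $M$ is $C^1$ and piecewise $C^2$,
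$$\partial_sM(s,u)=\partial_sM(s,0)+\int_0^u\partial_s\partial_tM(s,t)\,dt$$
for every $s$ and $u$. Lemma 3.1 and Fubini's theorem then give
$$\int\psi(x,y)P_{2,u}(dy)=\alpha(x,u)+S_1[(M_2-M)(\cdot,u)](x).$$
The function $(M_2-M)(\cdot,u)$ vanishes on $[0,u]$, and its derivative at $s$ is bounded by $C\Lambda(s-u)_+$. The measure $R_1(x,\cdot)$ is concentrated on $\{s:r_1(s)\le x\}$, and $r_1'\ge1/L$. This proves the first inequality below, and the second is symmetric:
$$\begin{aligned}\Big|\int\psi(x,y)P_{2,u}(dy)-\alpha(x,u)\Big|&\le C\Lambda(x-r_1(u))_+,\\ \Big|\int\psi(x,y)P_{1,u}(dx)-\beta(y,u)\Big|&\le C\Lambda(y-r_2(u))_+.\end{aligned}\tag{A.2}$$

Omitting the index $u$, integrate $\psi$ against
$$\tilde P_1\otimes\tilde P_2=\tilde P_1\otimes P_2+P_1\otimes\tilde P_2-P_1\otimes P_2+(\tilde P_1-P_1)\otimes(\tilde P_2-P_2).$$
By (A.2), the integral against $P_1\otimes P_2$ is $M(u,u)$. By (A.1), the last term contributes $O(\Lambda\epsilon^2)$. In the first two terms, (A.2) allows us to substitute $\alpha$ and $\beta$ with error $O(\Lambda\epsilon^2)$, because
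$$\int(x-r_j(u))_+\tilde P_{j,u}(dx)\le\epsilon\|\tilde P_{j,u}-P_{j,u}\|\le C\epsilon^2.$$
Integration over $u$ completes the proof. ∎

**Lemma A.2.** *With $\Delta=\Delta(\vartheta,\tilde\vartheta)$, we have $\epsilon\le C\Delta^{9/14}$ and $\|\tilde\pi_1-\pi_1\|_{L^2}\le C\Delta^{9/16}$.*

*Proof. Step 1: Test functions.* Define $\alpha^0$ on $\{(q_1(u,v),u):(u,v)\in[0,1]^2\}$ by
$$\partial_x\alpha^0(q_1(u,v),u)=\delta_1(u,v),\qquad\int_0^1\alpha^0(q_1(u,v),u)\,dv=0.$$
The map $(u,v)\mapsto(q_1(u,v),u)$ and its inverse have uniformly bounded derivatives up to order three. A higher-order reflection in $v$ and a cutoff therefore extend $\alpha^0$ to $[-L,L]\times[0,1]$ with $\|\alpha^0\|_{C^2}\le C\|\delta_1\|_{C^2}$. Define $\beta^0$ from $q_2$ and $\delta_2$ in the same way.

The associated functions $M_1^0$ and $M_2^0$ are $C^2$ and vanish on the diagonal. Put
$$\varphi(u)=\int_0^u\partial_s(M_1^0-M_2^0)(z,z)\,dz,\qquad\alpha=\alpha^0+\varphi(u),\qquad\beta=\beta^0+\varphi(u).$$
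Then $M_1=M_1^0+\varphi(t)$ and $M_2=M_2^0+\varphi(s)$. Their values and $s$-derivatives agree on the diagonal, and hence so do their $t$-derivatives. Lemma A.1 applies with $\Lambda=C\max_j\|\delta_j\|_{C^2}$.

*Step 2: The functions $q_j$.* Apply Lemma A.1 at $\tilde\vartheta$ and at $\vartheta$, and subtract. Taylor's theorem gives $\alpha(\tilde q_1,u)-\alpha(q_1,u)=\delta_1^2+O(\Lambda\epsilon^2)$, and likewise for $\beta$. Since $|E_{\tilde\vartheta}\psi-E_\vartheta\psi|\le C\Lambda\Delta$, we obtain
$$e^2\le C\Lambda(\Delta+\epsilon^2).$$

If a function $f$ on $[0,1]^\nu$ and its derivatives up to order ten are bounded by $2L$, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives
$$\|f\|_{C^l}\le C\|f\|_{L^2}^{(10-l)/(10+\nu/2)},\qquad l=1,2.\tag{A.3}$$
Thus, $\Lambda\le Ce^{8/11}$ and $\epsilon\le Ce^{9/11}$, so that
$$e^{14/11}\le C(\Delta+e^{18/11}).$$
There is consequently a constant $e_0>0$ such that $e^{14/11}\le C\Delta$ whenever $e\le e_0$.

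The pairs with $e\ge e_0$ form a compact set in the $C^2$ topology. On this set, $\Delta$ is continuous by (A.1) and positive by Theorem 3.2. It is therefore bounded away from zero. Since $e$ is bounded, $e^{14/11}\le C\Delta$ holds for all pairs, and $\epsilon\le C\Delta^{9/14}$ follows.

*Step 3: Take-up.* Let $f=\tilde\pi_1-\pi_1$ and $g=S_1f$. Then
$$E_{\tilde\vartheta}[D(1)g(Y_b)]-E_\vartheta[D(1)g(Y_b)]=\int f^2+\int\tilde\pi_1\,(\tilde K_1g-K_1g).$$
Hence, $\|f\|_{L^2}^2\le C\|f\|_{C^1}(\Delta+\epsilon)$. By (A.3), $\|f\|_{C^1}\le C\|f\|_{L^2}^{6/7}$. Therefore, $\|f\|_{L^2}^{8/7}\le C\Delta^{9/14}$. ∎

*Proof of Theorem 4.1.* In Lemma A.1, take
$$\alpha(x,u)=\pi_d(u)\{m(u)-h_\vartheta(x)\},\qquad\beta(y,u)=\pi_d(u)\{y-m(u)\}.$$
Then $M_1=\pi_d(t)\{m(t)-m(s)\}$ and $M_2=\pi_d(s)\{m(t)-m(s)\}$. Their difference vanishes to second order on the diagonal, so the lemma applies with $\Lambda\le C$. Because $M=M_1+M_2-W_d$, the function $\psi$ of the lemma equals $\psi_{d,\vartheta}$. Thus,
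$$E_{\tilde\vartheta}\psi_{d,\vartheta}=\int\pi_d\,(\tilde m-\tilde K_1h_\vartheta)+O(\epsilon^2).$$
The other expectation in the theorem equals $\int\tilde\pi_d\,(\tilde m-\tilde K_1h_\vartheta)$. Since $m=K_1h_\vartheta$, (A.1) gives $|\tilde m-\tilde K_1h_\vartheta|\le C\epsilon$. By Lemma A.2, the difference is at most
$$C\epsilon\big(\epsilon+\|\tilde\pi_1-\pi_1\|_{L^2}\big)\le C\Delta^{9/14+9/16}\le C\Delta^{6/5}.\qquad∎$$

*Proof of Theorem 4.2.* Let $\vartheta$ now denote the true value. A bounded set of functions on the square with nine bounded derivatives has sup-norm metric entropy $O(\eta^{-2/9})$ (Kolmogorov and Tikhomirov, 1959). Apply this bound to $\pi_1$, to $q_j$, and to the first derivatives of $q_j$. By (A.1), $(\Theta,\Delta)$ has an $\eta$-net of size $J$ with $\log J\le C\eta^{-2/9}$.

The minimum distance choice from such a net has expected total variation error at most $C\{\eta+(\log(2J)/k)^{1/2}\}$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 7). Thus, $\hat\Delta=\Delta(\hat\vartheta,\vartheta)$ satisfies $E\hat\Delta\le Ck^{-9/20}$, and
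$$\hat\Delta^{6/5}=O_p(n^{-513/1000})=o_p(n^{-1/2}).$$

Condition on the first $k$ observations. The variables $\omega_i=\xi_i-\tau_d\zeta_i$ are independent and identically distributed, with fourth moments bounded by $C$. By Theorem 4.1, their mean is $O(\hat\Delta^{6/5})$. Conditioning on $T_i$ shows that their variance is at least $\mathrm{Var}_\vartheta(\psi_{d,\hat\vartheta})$.

Under $\hat\vartheta$, (A.2) gives
$$E[\psi_{d,\hat\vartheta}\mid U,Y(0)]=\hat\pi_d(U)\{Y(0)-\hat m(U)\},$$
whose variance is at least $1/(12L^4)$. Therefore, the variance of $\omega_i$ is at least $1/(12L^4)-C\hat\Delta$.

We have $\hat\tau_d-\tau_d=\sum\omega_i/\sum\zeta_i$ and $E\zeta_i\ge1/L$, so $\hat\tau_d-\tau_d=O_p(n^{-1/2})$. By Chebyshev's inequality, the average of $(\xi_i-\hat\tau_d\zeta_i)^2$ differs from the conditional variance of $\omega_i$ by $o_p(1)$. The Berry–Esseen theorem and Slutsky's lemma give the result. Every bound depends only on $L$ and $p$, which proves uniformity. ∎

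## B Proofs for the statements in the main text

*Proof of Lemma 3.1.* Let $n_s$ be the image under $r^{-1}$ of the restriction of $N_s$ to $(r(0),r(s)]$. For bounded Borel functions $\eta$ on $(0,1]$, define $A\eta(s)=c(s)^{-1}\int\eta\,dn_s$. In the norm $\sup_s\exp(-\lambda s)|\eta(s)|$, the operator norm of $A$ is at most
$$\frac{\sup_s|n_s|((s-\delta,s])+\exp(-\lambda\delta)\sup_s\|N_s\|}{\inf c}.$$
By condition 2 and the uniform continuity of $r$, we can choose $\delta$ and then $\lambda$ so that this bound is at most $1/2$.

The series $\eta=\sum_{i\ge0}(-A)^i(w/c)$ then solves $c(s)\eta(s)+\int\eta\,dn_s=w(s)$. Its $i$th term integrates $w$ against a signed kernel concentrated on $(0,s]$, with total variation at most $2^{-i}\exp(\lambda)/\inf c$. Put $Rw(x)=\eta(r^{-1}(x))$ on $(r(0),r(1)]$ and $Rw(x)=0$ elsewhere. Then $KRw(0)=0$, and (2) gives $KRw(u)=\int_0^uw$.

If $E[\kappa(U)\mid X]=0$, then $E[\kappa(U)\varphi(U)]=E[\kappa(U)S\varphi(X)]=0$ for every $\varphi\in C^1$. Hence, $X$ is complete. Finally, for $s<u$, the function $R1_{(s,1]}$ vanishes on $(-\infty,r(s)]$ and has mean $u-s>0$ under $P_u$. Thus, $P_u$ puts mass above $r(s)$ for every $s<u$. ∎

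*Proof of Theorem 3.2.* Consider case (a). Passing to $(1-U,-X_1,-X_2)$ if necessary, assume that there are two ceilings. By (2), $K_jh$ is Lipschitz for every bounded Borel $h$. By Lemma 3.1, $r_2(1)$ is the upper end point of $X_2$, so it is common to the two triples. For $y<r_2(1)$, put
$$t=t(y)=r_2^{-1}(\max\{y,r_2(0)\}).$$
As $y$ varies, $t(y)$ takes every value in $[0,1)$.

*Step 1: The space in (3) equals $\{h:K_1h=0\text{ on }[t,1]\}$.* By conditional independence, $h\in\mathcal H_y$ if and only if
$$E[K_1h(U)\,K_2g(U)]=0$$
for every bounded $g$ that vanishes on $(-\infty,y]$. For such $g$, we have $K_2g=0$ on $[0,t)$. This proves one inclusion.

Conversely, let $h\in\mathcal H_y$, and take $g=R_2 1_{(s,1]}$ with $s\ge t$. This function vanishes on $(-\infty,y]$, and $K_2g(u)=(u-s)_+$. Hence, $E[K_1h(U)(U-s)_+]=0$ for every $s\in[t,1]$. Taking right derivatives in $s$ shows that the signed measure $K_1h(u)P(U\in du)$ vanishes on $(t,1]$. Since $U$ has full support and $K_1h$ is continuous, $K_1h=0$ on $[t,1]$.

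*Step 2: $P_{1,t}$ is the only probability measure on $(-\infty,r_1(t)]$ that annihilates $\mathcal H_y$.* It annihilates $\mathcal H_y$ by Step 1. Let $\mu$ be any such measure, and let $h$ be any bounded Borel function. Write $(K_1h)'$ for the integrand in (2), and put
$$h^+=R_1\big[(K_1h)'1_{(t,1]}\big].$$
Then $h^+$ vanishes on $(-\infty,r_1(t)]$, and $K_1h^+=\{K_1h-K_1h(t)\}1_{(t,1]}$. Consequently, $h-K_1h(t)-h^+$ belongs to $\mathcal H_y$. Integration against $\mu$ gives $\int h\,d\mu=K_1h(t)$. Therefore, $\mu=P_{1,t}$.

*Step 3: Matching the two triples.* The space $\mathcal H_y$ is the same for both triples. One of the half-lines $(-\infty,r_1(t(y))]$ and $(-\infty,\tilde r_1(\tilde t(y))]$ contains the other. Step 2, applied to the triple with the larger half-line, gives $P_{1,t(y)}=\tilde P_{1,\tilde t(y)}$.

Thus, the families $\{P_{1,u}:u<1\}$ and $\{\tilde P_{1,u}:u<1\}$ coincide. By Lemma 3.1, the upper end points are strictly increasing within each family. Hence, $P_{1,u}=\tilde P_{1,\gamma(u)}$ for an increasing bijection $\gamma$ of $[0,1)$. This bijection extends to a homeomorphism of $[0,1]$, and the equality extends by continuity.

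*Step 4: The joint distribution.* Let $Z$ be an observed variable that is independent of $X_1$ given the latent rank in both structures. For $\varphi\in C^1$ and bounded $g$,
$$E[\varphi(U)g(Z)]=E[S_1\varphi(X_1)g(Z)]=E[S_1\varphi(\tilde X_1)g(\tilde Z)]=E[\varphi(\gamma^{-1}(\tilde U))g(\tilde Z)].$$
Therefore, $(\gamma(U),Z)\sim(\tilde U,\tilde Z)$. Taking $Z=X_2$ and using Step 3 and conditional independence proves case (a).

*Step 5: Case (b).* By symmetry, let $X_1$ have the floor $\ell$ and the ceiling $r$, and write $I_t=[\ell(t),r(t)]$. Completeness of $X_2$ gives
$$\mathcal H:=\{h:E[h(X_1)\mid X_2]=0\}=\{h:K_1h=0\}.$$
The mirror image of the construction in Step 2 gives a function $h^-$ that vanishes on $[\ell(t),\infty)$ and satisfies $K_1h^-=\{K_1h-K_1h(t)\}1_{[0,t)}$. Then $h-K_1h(t)-h^+-h^-\in\mathcal H$. As before, $P_{1,t}$ is the only probability measure on $I_t$ that annihilates $\mathcal H$.

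The values $\ell(0)$ and $r(1)$ are the end points of $X_1$, so they are common to the two triples. Fix $\tilde t$. If $\tilde\ell(\tilde t)\le\ell(1)$, choose $t$ with $\ell(t)=\tilde\ell(\tilde t)$. Otherwise, choose $t=1$. In either case, one of $I_t$ and $\tilde I_{\tilde t}$ contains the other, and so $P_{1,t}=\tilde P_{1,\tilde t}$. Exchanging the roles of the triples shows that the two families coincide. The rest of Steps 3 and 4 applies unchanged. ∎

*Proof of Theorem 3.3 and Corollary 3.5.* The control group reveals the distribution of $(Y_b,Y(0))$. Theorem 3.2 then identifies that of $(U,Y_b,Y(0))$. In every configuration, $Y_b$ is complete, either by assumption or by Lemma 3.1. Hence,
$$P(D=d\mid Y_b,T=1)=E[\pi_d(U)\mid Y_b]$$
determines $\pi_d$, and Assumption 3.2 gives the joint distribution and the formula. The mean of $Y(1)$ given $T=1$ and $D=d$ is observed.

For the corollary,
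$$P(D=0,Y\le y\mid Y_b,T=1)=E[\pi_0(U)F_{Y(1,0)|U}(y\mid U)\mid Y_b].$$
Completeness and $\pi_0>0$ identify $F_{Y(1,0)|U}$. Averaging it with weights proportional to $\pi_1$ gives the distribution of $Y(1,0)$ among takers. ∎

*Proof of Proposition 3.4.* By the reflection used above, we may assume that the floor of $X_1$ and the ceiling of $X_2$ are constant. The supports of $P_{1,u}$ are then nested and nondecreasing in $u$, while those of $P_{2,u}$ are nested and nonincreasing. Let $f_j(\cdot\mid u)$ be the densities, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$.

Because $\pi_1$ and $m$ are nonconstant, there is $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\langle\chi,\pi_1\rangle\langle\chi,m\rangle\ne0$. Choose a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ whose support lies to the left of that of $\chi$. Put
$$G_1=\int\phi(s)f_1(\cdot\mid s)\,ds,\qquad G_2=\int\chi(s)f_2(\cdot\mid s)\,ds,$$
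and define
$$f_1^\eta=f_1+\eta\chi(u)G_1,\qquad f_2^\eta=f_2-\eta\phi(u)G_2,\qquad\pi_1^\eta=\pi_1-\eta\langle\chi,\pi_1\rangle\phi.$$
Each $G_j$ integrates to zero and is smooth on the support of $X_j$. By the nesting, each perturbation is supported within the original conditional support. For small $|\eta|$, these formulas therefore define a smooth structure with the same end points.

Since $\phi\chi=0$, expansion gives
$$\int f_1^\eta(x\mid u)f_2^\eta(y\mid u)\,du=\int f_1(x\mid u)f_2(y\mid u)\,du,\qquad\int\pi_1^\eta f_1^\eta\,du=\int\pi_1f_1\,du.$$
Draw $Y(1)$ from its original conditional distribution given $(Y_b,D(1))$. The observed distribution is then unchanged. However, $E[D(1)Y(0)]$ is a quadratic polynomial in $\eta$ with the nonzero leading coefficient $\langle\chi,\pi_1\rangle\langle\chi,m\rangle\langle\phi,\phi\rangle$. Thus, $\tau_1$ varies over an interval. So does $\tau_0$, because $E[Y(0)]$ is fixed.

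Finally, suppose that $X_1$ is complete and $\int\kappa f_1^\eta\,du=0$. Then $\kappa+\eta\langle\kappa,\chi\rangle\phi=0$. Taking the inner product with $\chi$ gives $\langle\kappa,\chi\rangle=0$, and so $\kappa=0$. The argument for $X_2$ is the same. ∎

*Proof of Theorem 5.1.* Take two observationally equivalent structures. In the subgroup $\{T=0,D=0\}$, the latent rank has support $[0,1]$. Given $U$, the variables $Y_b$ and $Y(0,0)$ remain independent in this subgroup and keep their conditional distributions. Steps 1–3 of the proof of Theorem 3.2 give $P_{1,u}=\tilde P_{1,\gamma(u)}$.

Apply Step 4 to the whole population with $Z=(T,D,Y)$. Uniformity forces $\gamma$ to be the identity, so the distribution of $(U,T,D,Y)$ is identified. The distribution of $Y(a,d)$ given $U$ equals that of $Y$ given $(U,T=a,D=d)$, and it is the same in every stratum. By monotonicity, $P(D=1\mid U,T)$ determines the stratum probabilities given $U$. Averaging over $U$ with these weights completes the proof. ∎

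## C Additional discussion: densities that vanish at the ceiling

Identification does not depend on a jump in the density.

**Proposition C.1.** *Consider model (1) with $q_j\in C^\infty([0,1]^2)$, $\partial_vq_j>0$, and $\partial_uq_j(\cdot,1)>0$, but let $V_1$ and $V_2$ have beta distributions with unknown parameters. Within this class, the distribution of $(X_1,X_2)$ determines that of $(U,X_1,X_2)$, and both measurements are complete. Thus, the conclusions of Theorem 3.3 and Corollary 3.5 hold with this condition in place of Assumption 3.3.*

*Proof. Step 1: Inversion.* Omit the index $j$, and let the density of $V$ be of order $(1-v)^{b-1}$ at $v=1$. The operator $K$ maps smooth functions to smooth functions. I claim that if $\varphi$ is smooth, vanishes on $[0,t]$, and has all derivatives zero at $t$, then $\varphi=Kh$ for a smooth $h$ vanishing on $(-\infty,r(t)]$.

Choose $\delta>0$, independent of $t$, such that $q(u,0)<r(t)$ whenever $t\le u\le t+\delta$. For these $u$, the equation is
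$$\int_t^u(u-s)^{b-1}g(u,s)\,h(r(s))\,ds=\varphi(u),$$
with $g$ smooth and positive. This is an Abel equation, and the classical reduction applies. Take an integer $l>b$, and apply the fractional integral of order $l-b$. The kernel becomes $(u-s)^{l-1}g_1(u,s)$, with $g_1$ smooth and positive. Differentiating $l$ times gives a Volterra equation of the second kind with a smooth kernel. Its solution is smooth with all derivatives zero at $t$, and both operations are reversible.

Extend $h$ smoothly beyond $r(t+\delta)$, and repeat the construction for $\varphi-Kh$, which vanishes on $[0,t+\delta]$. Finitely many repetitions prove the claim. In particular, the range of $K$ contains all smooth functions that are constant near zero, which implies completeness.

*Step 2: The observable spaces.* Restrict (3) to smooth $h$. By the claim, Step 1 of the proof of Theorem 3.2 remains valid, with smooth functions supported in $(t,1]$ replacing $(u-s)_+$. The claim also shows that $\mathcal H_y$ is strictly increasing in $y$ on $[r_2(0),r_2(1))$, whereas it is constant below $r_2(0)$. Hence, two equivalent structures share $r_2(0)$ and $r_2(1)$.

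Fix $y$ strictly between these values, so that $t=t(y)$ and $\tilde t=\tilde t(y)$ lie in $(0,1)$. By symmetry, assume that $\tilde r_1(\tilde t)\le r_1(t)$, and put $\mu=\tilde P_{1,\tilde t}$.

*Step 3: Uniqueness.* The map $h\mapsto((K_1h)^{(i)}(t))_{i\ge0}$ from $C^\infty(\mathbb R)$ to $\mathbb R^{\mathbb N}$ is continuous. It is onto by Borel's lemma and the claim. If $h$ is in its kernel, the claim allows us to modify $h$ above $r_1(t)$ so that it belongs to $\mathcal H_y$. Therefore, $\int h\,d\mu=0$.

By the open mapping theorem for Fréchet spaces, $\mu$ induces a continuous linear functional on $\mathbb R^{\mathbb N}$. Such a functional depends on finitely many coordinates. Thus, in the sense of distributions,
$$\mu=\sum_{i=0}^lc_i\,\partial_u^iP_{1,u}\big|_{u=t},\qquad c_l\ne0.$$
Near the ceiling, the density of $P_{1,u}$ is $(r_1(u)-x)_+^{b-1}$ times a smooth positive function. If $l\ge b$, the right side has a nonintegrable singularity when $b$ is not an integer. When $b$ is an integer, it contains a point mass or a derivative of one. Both are impossible, because $\mu$ has a density.

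Hence, $l<b$, and the density of $\mu$ is of exact order $(r_1(t)-x)^{b-1-l}$ as $x\uparrow r_1(t)$. It follows that $\tilde r_1(\tilde t)=r_1(t)$ and $\tilde b=b-l$. As the ceilings are equal, we may exchange the structures and obtain $b\le\tilde b$. Therefore, $l=0$ and $\mu=P_{1,t}$.

The matching of the two families and Step 4 of the proof of Theorem 3.2 now apply, using smooth $\varphi$ that are constant near zero. ∎
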